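# Optimality of Linear Estimators in Density Deconvolution over Besov Balls: Two Thresholds for the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu (2013) found that a linear estimator is rate optimal for density deconvolution under severely ill-posed noises, in contrast to the moderately ill-posed case. This paper determines where the change occurs. We consider $L^p$ risk, $1<p<\infty$, over Besov balls $B^s_{r,q}(L)$ of densities on the whole line, with $s>(1/r-1/p)_+$. The Fourier transform $\widehat\varphi$ of the noise is assumed to have no zeros and to satisfy a monotonicity and derivative condition that prescribes no speed of decay. Put $D(t)=\max_{|v|\le t}|\widehat\varphi(v)|^{-1}$. If $r=p\ge2$ or $p=2\le r$, linear estimators are optimal for every such noise. In all other cases with $p\ge2$, they are optimal if and only if $D(At)\ge tD(t)$ for some $A>1$ and all large $t$. The slowest decay that this allows is of the log-normal type. For $1<p<2$, they are optimal if and only if the stronger condition $D(At)\ge D(t)^2$ holds in the same sense. We also obtain the exact linear and nonlinear minimax rates under log-normal noise.

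## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\epsilon$, where $X$ has an unknown density $f$ and the noise $\epsilon$, independent of $X$, has a known density $\varphi$. An estimator is called *linear* if
$$f_n(x)=\frac1n\sum_{i=1}^nQ_n(x,Y_i)$$
for a measurable $Q_n$ with $Q_n(\cdot,y)\in L^p(\mathbb R)$. Kernel and wavelet projection estimators with deterministic tuning parameters are linear, while thresholding estimators are not.

In 1996, Donoho, Johnstone, Kerkyacharian, and Picard [2] showed that, without noise, linear estimators miss the optimal $L^p$ rate over balls of $B^s_{r,q}$ when $r<p$. In regression this phenomenon goes back to Nemirovski [3]. Wavelet deconvolution was studied by Pensky and Vidakovic [4] and Fan and Koo [5] for $L^2$ risk, and by Lounici and Nickl [6] for $L^\infty$ risk. These papers distinguish moderately ill-posed noises, whose Fourier transforms decay polynomially, from severely ill-posed ones, whose transforms decay exponentially. For $L^p$ risk, Li and Liu showed that nonlinear estimation gives an improvement in the first case [7] but not in the second [1]. Later, Lepski and Willer [8, 9] found the moderately ill-posed rates on the whole space, up to logarithms.

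All these deconvolution results fix the form of the decay in advance. We ask instead: *for which noises are nonlinear estimators not needed?* To our knowledge, this question has not been considered before. Its answer involves two different thresholds, one for $p\ge2$ and one for $p<2$.

We write $\widehat f(t)=\int f(x)e^{-itx}dx$ and $w_{jk}(x)=2^{j/2}w(2^jx-k)$, and $u'$ is the exponent conjugate to $u$. The symbols $\lesssim,\gtrsim,\sim$ denote comparison up to constants that depend only on the noise and on the fixed parameters. Statements involving $n$ are meant for all large $n$. The Besov norm is
$$\|f\|_{srq}=\|f\|_r+\big\|t^{-s}\omega_r^{\lfloor s\rfloor+1}(f,t)\big\|_{L^q((0,\infty),dt/t)},$$
where $\omega_r^l$ is the $L^r$ modulus of smoothness of order $l$. Let $B^s_{r,q}(L)$ be the set of probability densities on $\mathbb R$ with $\|f\|_{srq}\le L$. Throughout,
$$1<p<\infty,\quad 1\le r,q\le\infty,\quad s>(1/r-1/p)_+,\quad L>0\ \ (L>1\text{ if }r=1),\tag{1}$$
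and
$$\sigma:=\begin{cases}s-1/r+1/p,&r\le p,\\ sr'/p',&r>p,\end{cases}\qquad b:=\max\{2,p'\}.$$
The minimax risk is
$$R_n:=\inf_{f_n}\sup_{f\in B^s_{r,q}(L)}\big(E_f\|f_n-f\|_p^p\big)^{1/p},$$
and $R_n^L$ is the same infimum over linear estimators. We say that *linear estimators are optimal* if $\limsup_n R_n^L/R_n<\infty$.

Let $\phi$ and $\psi$ be the Meyer scaling function and wavelet. They are real Schwartz functions, their Fourier transforms are supported in $[-9,9]$, and $\widehat\psi=0$ on $[-2,2]$. Put $\alpha_{jk}=\langle f,\phi_{jk}\rangle$, $\beta_{jk}=\langle f,\psi_{jk}\rangle$, and $P_jf=\sum_k\alpha_{jk}\phi_{jk}$. For a sequence $\lambda$, write
$$|\lambda|_{j,u}:=2^{j(1/2-1/u)}\|\lambda\|_{l^u}.$$

**Lemma 1** (see [10]). *For $w\in\{\phi,\psi\}$ and $1\le u\le\infty$,*
$$\Big\|\sum_k\lambda_kw_{jk}\Big\|_u\lesssim|\lambda|_{j,u},\qquad \big|\{\langle f,w_{jk}\rangle\}_k\big|_{j,u}\lesssim\|f\|_u.$$
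*Moreover, $\|f\|_{srq}\sim|\alpha_{0\cdot}|_{0,r}+\|\{2^{js}|\beta_{j\cdot}|_{j,r}\}_{j\ge0}\|_{l^q}$.*

Hence there is a constant $C_0$ such that every $f\in B^s_{r,q}(L)$ satisfies
$$|\beta_{j\cdot}|_{j,r}\le C_02^{-js},\qquad|\alpha_{j\cdot}|_{j,1}+|\beta_{j\cdot}|_{j,1}\le C_0.\tag{2}$$
These bounds give $|\beta_{j\cdot}|_{j,p}\lesssim2^{-j\sigma}$, by $l^r\subset l^p$ when $r\le p$, and by Hölder's inequality between $l^1$ and $l^r$ when $r>p$. Therefore
$$\|f-P_jf\|_p\lesssim2^{-j\sigma},\qquad\|f\|_p\lesssim1.\tag{3}$$

We now describe the noise. Assume that $\widehat\varphi$ has no real zeros, and put
$$D(t):=\max_{|v|\le t}|\widehat\varphi(v)|^{-1}.$$
This function is continuous and nondecreasing, $D(0)=1$, and $D(t)\to\infty$. Our standing assumption is the following.

**(N)** $\widehat\varphi$ has no real zeros and, for some $B\ge1$, it is locally absolutely continuous on $\{|t|\ge B\}$ with
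$$|\widehat\varphi(t)|+|\widehat\varphi'(t)|\le\frac{B}{D(|t|/B)}\qquad\text{for a.e. }|t|\ge B.$$

Condition (N) is a version of (C1)–(C3) of [1] in which the speed of decay is left free. It holds for the noises of [1] and for the Gaussian, Cauchy, Laplace, and gamma laws. Further examples appear in Section 4. The two thresholds are as follows.

**(G1)** There is $A>1$ such that $D(At)\ge tD(t)$ for all large $t$.

**(G2)** There is $A>1$ such that $D(At)\ge D(t)^2$ for all large $t$.

By iteration, (G1) forces $\ln D(t)\gtrsim(\ln t)^2$, and (G2) forces $\ln D(t)\gtrsim t^\alpha$ for some $\alpha>0$.

All rates will be expressed through $t_n(\gamma,\kappa)$, defined for $\gamma,\kappa>0$ as the unique positive solution of
$$t^\gamma D(t)^\kappa=n.$$
Clearly $t_n(\gamma,\kappa)\to\infty$.

**Lemma 2.** (i) *Let $\gamma_1>\gamma_2>0$. Then $t_n(\gamma_2,2)\lesssim t_n(\gamma_1,2)$ if and only if (G1) holds. In that case $t_n(\gamma,2)\sim t_n(1,2)$ for every $\gamma>0$.*

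(ii) *Let $\gamma>0$ and $\kappa>2$. Then $t_n(\gamma,2)\lesssim t_n(\gamma,\kappa)$ if and only if (G2) holds. In that case (G1) holds, and all the sequences $t_n(\cdot,\cdot)$ have the same order.*

*Proof.* (i) Under (G1), $D(A^kt)\ge t^kD(t)$ for large $t$. With $t=t_n(\gamma_1,2)$ and $2k\ge\gamma_1$, this gives $D(A^kt)^2\ge n$. Hence $t\le t_n(\gamma_2,2)\le A^kt$.

Conversely, suppose that $t_n(\gamma_2,2)\le At_n(\gamma_1,2)$ with $A>1$. Given a large $t$, take $n=\lfloor t^{\gamma_1}D(t)^2\rfloor$. Then $t_n(\gamma_2,2)\le At$, so
$$(At)^{\gamma_2}D(At)^2\ge n\ge\tfrac12t^{\gamma_1}D(t)^2.$$
Thus $D(At)\ge t^{(\gamma_1-\gamma_2)/4}D(t)$ for all large $t$. Finitely many iterations give (G1).

(ii) Under (G2), $D(t)\ge t$ for large $t$, so (G1) holds. For any $\gamma,\kappa>0$ and $t=t_n(\gamma,\kappa)$, we then have $n\le D(t)^{\gamma+\kappa}$, while $D(A^kt)\ge D(t)^{2^k}$. Hence, for any other pair $(\tilde\gamma,\tilde\kappa)$, a suitable fixed $k$ gives $t_n(\tilde\gamma,\tilde\kappa)\le A^kt$.

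Conversely, if $t_n(\gamma,2)\le At_n(\gamma,\kappa)$, the choice $n=\lfloor t^\gamma D(t)^\kappa\rfloor$ gives $A^\gamma D(At)^2\ge\frac12D(t)^\kappa$. Since $D\to\infty$, it follows that $D(At)\ge D(t)^{1+(\kappa-2)/4}$ for large $t$. Iteration gives (G2). □

Section 2 proves upper bounds for a linear estimator and two nonlinear ones. Section 3 proves a lower bound for all estimators and another for all linear estimators. Section 4 combines them into the main result, Theorem 13: under (1) and (N), linear estimators are optimal exactly under (G2) when $p<2$, and exactly under (G1) when $p\ge2$, except that they are always optimal when $r=p\ge2$ or $p=2\le r$.

## 2. Upper Bound

Following [1, 4], for $w\in\{\phi,\psi\}$ define
$$(\mathbf K_jw)(y):=\frac1{2\pi}\int e^{ity}\frac{\widehat w(t)}{\widehat\varphi(-2^jt)}\,dt,$$
$$\widehat\alpha_{jk}:=\frac1n\sum_{i=1}^n(\mathbf K_j\phi)_{jk}(Y_i),\qquad\widehat\beta_{jk}:=\frac1n\sum_{i=1}^n(\mathbf K_j\psi)_{jk}(Y_i).$$
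By Fubini's theorem, these are unbiased estimators of $\alpha_{jk}$ and $\beta_{jk}$.

**Lemma 3.** *Let $f\in B^s_{r,q}(L)$, $2\le u\le2p$, and $1\le2^j\le n$. If $z=\widehat\alpha_{j\cdot}-\alpha_{j\cdot}$ or $z=\widehat\beta_{j\cdot}-\beta_{j\cdot}$, then*
$$\big(E|z|_{j,u}^u\big)^{1/u}\lesssim(2^j/n)^{1/2}D(9\cdot2^j).$$

*Proof.* Put $G=\mathbf K_jw$, $d=D(9\cdot2^j)$, and $g=f*\varphi$. Then $\|G\|_2\le d$. The numbers $G(y-k)$ are the Fourier coefficients of the $2\pi$-periodization of $e^{ity}\widehat G(t)$, and this periodization is $O(d)$. Hence $\sum_k|G(y-k)|^2\lesssim d^2$ uniformly in $y$, and so $\sum_kE|G_{jk}(Y)|^u\lesssim2^{ju/2}d^u$.

By Jensen's inequality,
$$\sum_k\Big(\int G_{jk}^2\,g\Big)^{u/2}\le d^{u-2}\int\sum_kG_{jk}^2\,g^{u/2}\lesssim2^jd^u,$$
where we used (3) and $1\le u/2\le p$. Rosenthal's inequality [10] now gives
$$E\|z\|_{l^u}^u\lesssim d^u\big(n^{-u/2}2^j+n^{1-u}2^{ju/2}\big)\lesssim d^un^{-u/2}2^j.$$
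Multiplying by $2^{j(u/2-1)}$ completes the proof. □

For $\gamma\ge1$, we say that $T=2^J$ is the *level of type $(\gamma,\kappa)$* if $t_n(\gamma,\kappa)/18<T\le t_n(\gamma,\kappa)/9$. In that case
$$T\le n,\qquad T^\gamma D(9T)^\kappa\le n.\tag{4}$$
Our linear estimator is $f_n^L:=\sum_{k\in\mathbb Z}\widehat\alpha_{Jk}\phi_{Jk}$.

**Theorem 4.** *Assume (1) and (N).*

(i) *If $p\ge2$, then $R_n^L\lesssim t_n(2\sigma+1,2)^{-\sigma}$.*

(ii) *If $p<2$, then $R_n^L\lesssim t_n(p'(\sigma+1),lp')^{-\sigma}$ with $l=2$. If $\widehat\varphi'/\widehat\varphi$ is bounded on $\{|t|\ge B\}$, one may take $l=1$.*

*Proof.* (i) By (3) and Lemmas 1 and 3, the risk of $f_n^L$ is at most a constant times
$$T^{-\sigma}+(T/n)^{1/2}D(9T).\tag{5}$$
Take the level of type $(2\sigma+1,2)$ and use (4).

(ii) Put $G=\mathbf K_J\phi$. We first show that
$$\|G\|_1\lesssim T^{1/2}D(9T)^l.\tag{6}$$
The function $H(y)=TG(Ty)$ has the same $L^1$ norm as $G$, and $\widehat H(t)=\widehat\phi(t/T)/\widehat\varphi(-t)$. Fix $\chi\in C_c^\infty$ equal to $1$ on $[-B-1,B+1]$, and write $H=H_0+H_1$ with $\widehat H_0=\chi\widehat H$.

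By Wiener's lemma, $\chi(t)/\widehat\varphi(-t)$ is the Fourier transform of an integrable function. Hence $\|H_0\|_1\lesssim1$. The function $\widehat H_1$ is absolutely continuous and supported in $[-9T,9T]$. Since (N) gives $|\widehat\varphi'|\le B$ on $\{|t|\ge B\}$, we have $|\widehat H_1|+|\widehat H_1'|\lesssim D(9T)^l$ with $l=2$, and with $l=1$ under the extra assumption. Now (6) follows from $\|H_1\|_1\lesssim\|\widehat H_1\|_2+\|\widehat H_1'\|_2$.

Next, $G=G*V$ for a fixed Schwartz function $V$ with $\widehat V=1$ on $[-9,9]$. Therefore $\sum_k|G(y-k)|\lesssim\|G\|_1$. For independent centered variables, $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ by [11]. It follows that
$$E|\widehat\alpha_{J\cdot}-\alpha_{J\cdot}|_{J,p}^p\lesssim T^{p/2-1}n^{1-p}\sum_kE|G_{Jk}(Y)|^p\lesssim(T/n)^{p-1}\|G\|_1^p.$$
Thus the risk of $f_n^L$ is at most a constant times $T^{-\sigma}+n^{-1/p'}TD(9T)^l$. Take the level of type $(p'(\sigma+1),lp')$. □

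Our nonlinear estimators project the empirical coefficients onto the constraints (2). Their analysis interpolates between two norms, an idea already present in [3].

Let $2\le u<\infty$, $1\le v\le\infty$, and $1/p=\theta/v+(1-\theta)/u$ with $0\le\theta<1$. The set $\{\lambda\in l^u:|\lambda|_{j,v}\le\rho\}$ is closed and convex in the uniformly convex space $l^u$. So each $\widehat\lambda\in l^u$ has a unique nearest point $\widetilde\lambda$ in this set, and $\widetilde\lambda$ depends continuously on $\widehat\lambda$. For any $\lambda$ in the set, $|\widetilde\lambda-\lambda|_{j,v}\le2\rho$ and $|\widetilde\lambda-\lambda|_{j,u}\le2|\widehat\lambda-\lambda|_{j,u}$. By Hölder's inequality,
$$|\widetilde\lambda-\lambda|_{j,p}\le2\rho^\theta|\widehat\lambda-\lambda|_{j,u}^{1-\theta}.\tag{7}$$

**Theorem 5.** *Assume (1) and (N).*

(i) *If $p\le2$, then $R_n\lesssim t_n(p'\sigma+1,2)^{-\sigma}$.*

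(ii) *If $p\ge2$ and $r<p$, or if $r>p>2$, then $R_n\lesssim t_n(2\sigma+1-2\delta,2)^{-\sigma}$ for some $\delta\in(0,\sigma]$.*

*Proof.* Write $\eta=(T/n)^{1/2}D(9T)$.

(i) Take the level of type $(p'\sigma+1,2)$, so that $\eta\le T^{-p'\sigma/2}$. Project $\widehat\alpha_{J\cdot}$ with $u=2$, $v=1$, and $\rho=C_0$. Here $1-\theta=2/p'$. By (7), Jensen's inequality, and Lemma 3,
$$E|\widetilde\alpha_{J\cdot}-\alpha_{J\cdot}|_{J,p}^p\lesssim\eta^{2p/p'}\le T^{-\sigma p}.$$
By (3) and Lemma 1, the estimator $\sum_k\widetilde\alpha_{Jk}\phi_{Jk}$ has risk $O(T^{-\sigma})$.

(ii) Let $v=r$. Let $u=2p$ if $r<p$, and $u=2$ if $r>p>2$. In both cases $0<\theta<1$ and $s>\sigma$. Put
$$\delta=\min\Big\{\sigma,\ \frac{\theta(s-\sigma)}{2s\theta+1-\theta}\Big\}\in\Big(0,\frac12\Big).$$
Take the level of type $(2\sigma+1-2\delta,2)$, so that $\eta\le T^{\delta-\sigma}$, and let $J_0=\lfloor(1-2\delta)J\rfloor$. Project each $\widehat\beta_{j\cdot}$ with $\rho=C_02^{-js}$, and define
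$$f_n=\sum_k\widehat\alpha_{J_0k}\phi_{J_0k}+\sum_{j=J_0}^{J-1}\sum_k\widetilde\beta_{jk}\psi_{jk}.$$
By Lemma 3, the first sum estimates $P_{J_0}f$ with risk $\lesssim T^{-\delta}\eta\le T^{-\sigma}$. Since $p(1-\theta)\le u$, (7) and Lemma 3 show that the second sum estimates $P_Jf-P_{J_0}f$ with risk at most a constant times
$$\sum_{j\ge J_0}2^{-js\theta}\eta^{1-\theta}\lesssim T^{-(1-2\delta)s\theta-(\sigma-\delta)(1-\theta)}\le T^{-\sigma}.$$
The last inequality holds by the choice of $\delta$. Together with (3), this proves (ii). □

**Remark 6.** The proof of Theorem 5 uses only that $\widehat\varphi$ has no zeros. Its estimators depend on the parameters of the ball, which is sufficient for comparing $R_n$ with $R_n^L$.

## 3. Lower Bound

In this section $T=2^j\ge B$. As in [1, 6], we perturb a Cauchy density by Meyer wavelets. For $r>p$, the perturbation is spread over a long interval, as in [8, 12].

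Let $h(x)=1/(\pi(1+x^2))$ and $h_N(x)=N^{-1}h(x/N)$. By scaling,
$$\|h_N\|_{srq}=N^{-1/r'}\|h\|_r+N^{-s-1/r'}\big(\|h\|_{srq}-\|h\|_r\big).\tag{8}$$
Hence there are $L_0<L$ and an integer $N_0\ge1$ such that $\|h_N\|_{srq}\le L_0$ for all $N\ge N_0$. For a small constant $c_0>0$, define $N,m,a,\gamma_0$ as follows.

| Case | $N$ | $m$ | $a$ | $\gamma_0$ |
|---|---|---|---|---|
| $r<p$ | $N_0$ | $1$ | $c_0T^{-(s+1/2-1/r)}$ | $2\sigma+1-2/p$ |
| $r=p$ | $N_0$ | $T$ | $c_0T^{-(s+1/2)}$ | $2\sigma+1$ |
| $r>p$ | $N_0\lceil T^{sr'}\rceil$ | $NT$ | $c_0N^{-1}T^{-1/2}$ | $p'\sigma+1$ |

In every case, direct substitution gives
$$aT^{s+1/2-1/r}m^{1/r}\le c_0,\qquad aT^{1/2-1/p}m^{1/p}\sim T^{-\sigma},\qquad a^2N\lesssim T^{-\gamma_0}.\tag{9}$$

**Lemma 7.** *If $c_0$ is small enough, then for every $T$ there is a density $f_0$ such that the functions*
$$f_\omega=f_0+a\sum_{k=1}^m\omega_k\psi_{jk},\qquad\omega\in\{-1,1\}^m,$$
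*belong to $B^s_{r,q}(L)$ and satisfy $f_\omega\ge h_N/2$.*

*Proof.* The perturbation has integral zero. Its Besov norm is $O(c_0)$ by Lemma 1 and (9).

If $r\ge p$, take $f_0=h_N$. The sum $\sum_{k=1}^m|\psi(Tx-k)|$ is bounded. Since $m\le NT$, it is also $O((T|x|)^{-2})$ for $|x|\ge2N$. Thus it is $O(Nh_N(x))$. As $aT^{1/2}\le c_0N_0/N$, the perturbation is at most $h_N/2$ in absolute value when $c_0$ is small.

If $r<p$, choose $C_1$ with $|\psi(x-1)|\le C_1h(x)$, and put
$$\vartheta=C_1aT^{-1/2}=C_1c_0T^{-s-1/r'},\qquad f_0=(1-\vartheta)h_N+\vartheta h_{1/T}.$$
Then $a|\psi_{j1}|\le\vartheta h_{1/T}$, and $\|\vartheta h_{1/T}\|_{srq}=O(c_0)$ by (8). For small $c_0$ we have $\vartheta\le1/2$, and both claims follow. □

We fix such a $c_0$. Put $\Psi_k=\psi_{jk}*\varphi$ and $g_M=h_M*\varphi$. Note that $\int\Psi_k=0$.

**Lemma 8.** *Assume (N). Uniformly in $T\ge B$, $M\ge1$, and $|k|\le MT$,*
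$$g_M\gtrsim h_M,\qquad|\Psi_k|\lesssim T^{1/2}Mg_M,\qquad\int\frac{\Psi_k^2}{g_M}\lesssim\frac M{D(T/B)^2}.$$
*If $p\le2$, then also $\|\Psi_k\|_{p'}\lesssim T^{1/p-1/2}/D(T/B)$.*

*Proof.* Choose $x_0$ with $\int_{-x_0}^{x_0}\varphi\ge1/2$. For $|x|\le x_0$ we have $h_M(y-x)\ge h_M(y)/(2+2x_0^2)$, which gives the first bound. Since $|k/T|\le M$,
$$|\psi_{jk}(x)|\lesssim T^{1/2}\big(1+|x-k/T|^2\big)^{-1}\lesssim T^{1/2}Mh_M(x).$$
Convolution with $\varphi$ gives the second bound.

Next, $\Psi_k=\Psi_0(\cdot-k/T)$, and $\widehat\Psi_0(t)=T^{-1/2}\widehat\psi(t/T)\widehat\varphi(t)$ vanishes for $|t|\le2T$. By the first bound, Plancherel's theorem, and (N),
$$\int\frac{\Psi_k^2}{g_M}\lesssim M\int(1+y^2)\Psi_0^2(y)\,dy\lesssim M\big(\|\widehat\Psi_0\|_2^2+\|\widehat\Psi_0'\|_2^2\big)\lesssim\frac M{D(T/B)^2}.$$
The last claim follows from (N) and the Hausdorff–Young inequality $\|\Psi_0\|_{p'}\lesssim\|\widehat\Psi_0\|_p$. □

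**Theorem 9.** *Assume (1) and (N). If $\gamma_0>0$, in particular if $p\ge2$, then $R_n\gtrsim t_n(\gamma_0,2)^{-\sigma}$. If (G1) holds, then $R_n\gtrsim t_n(1,2)^{-\sigma}$ whatever the sign of $\gamma_0$.*

*Proof.* We use Assouad's method [13] to show that
$$T^{\gamma_0}D(T/B)^2\ge n\quad\Longrightarrow\quad R_n\gtrsim T^{-\sigma}.\tag{10}$$
Let $P_\omega$ be the law of the sample under $f_\omega$, and let $\omega,\omega'$ differ only in coordinate $k$. The Kullback divergence is at most the $\chi^2$ divergence, so Lemmas 7 and 8 and (9) give
$$K(P_\omega,P_{\omega'})\le8na^2\int\frac{\Psi_k^2}{g_N}\lesssim\frac n{T^{\gamma_0}D(T/B)^2}\le1.$$
Hence $\int\min(dP_\omega,dP_{\omega'})\ge\frac12e^{-K(P_\omega,P_{\omega'})}\gtrsim1$; see [13, Lemma 2.6]. For any estimator $f_n$, Lemma 1 gives
$$\|f_n-f_\omega\|_p^p\gtrsim T^{p/2-1}\sum_{k=1}^m\big|\langle f_n-f_0,\psi_{jk}\rangle-a\omega_k\big|^p.$$
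Take expectations and average over $\omega$. In the $k$th term, pair $\omega$ with $\omega'$ and use $|x-a|^p+|x+a|^p\ge a^p$. This yields $R_n^p\gtrsim T^{p/2-1}ma^p\sim T^{-\sigma p}$, which is (10).

If $\gamma_0>0$, apply (10) with $Bt\le T<2Bt$, where $t=t_n(\gamma_0,2)$. Under (G1), put $t=t_n(1,2)$, fix an integer $i\ge1$ with $2i+\gamma_0>1$, and take $BA^it\le T<2BA^it$. Then $T^{\gamma_0}D(T/B)^2\gtrsim t^{\gamma_0+2i-1}n$, so (10) applies for large $n$. □

We turn to linear estimators. The next lemma says that a linear estimator which is accurate on the whole ball must have a large stochastic error at some Cauchy density.

**Lemma 10.** *Assume (1) and (N). There is $c_1>0$ with the following property. Let $f_n$ be a linear estimator whose maximal risk $\rho$ over $B^s_{r,q}(L)$ satisfies $\rho\le c_1T^{-\sigma}$.*

(i) *If $p\ge2$, then for every $M\ge N_0$ some translate $f$ of $h_M$ satisfies*
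$$\big(E_f\|f_n-f\|_p^p\big)^{1/p}\gtrsim\Big(\frac T{nM}\Big)^{1/2}D(T/B).$$

(ii) *If $p<2$, then $\rho\gtrsim(T/n)^{1/p'}D(T/B)$.*

*Proof.* Put $S_k(y)=\langle Q_n(\cdot,y),\psi_{jk}\rangle$ and $\overline S_k=n^{-1}\sum_iS_k(Y_i)$. By Lemma 1, every $f$ in the ball satisfies
$$T^{p/2-1}\sum_kE_f\big|\overline S_k-\langle f,\psi_{jk}\rangle\big|^p\lesssim E_f\|f_n-f\|_p^p\le\rho^p.\tag{11}$$
A sum of independent variables is integrable only if each summand is. Hence $S_k\in L^1(f*\varphi)$ for every $f$ in the ball. By the second bound of Lemma 8, all integrals $\int S_k\Psi_{k'}$ exist. Put $\mu_k=\int S_k\Psi_k$, and call $k$ *good* if $\mu_k\ge1/2$. This property does not depend on $f$.

We first show that many indices are good. The bias $E_{f_\omega}\overline S_k-\langle f_\omega,\psi_{jk}\rangle$ is an affine function of $\omega$, in which $\omega_k$ has the coefficient $a(\mu_k-1)$. Multiply the bias by $\omega_k$, average over $\omega$, and apply Jensen's inequality. This gives
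$$a^p|\mu_k-1|^p\le2^{-m}\sum_\omega E_{f_\omega}\big|\overline S_k-\langle f_\omega,\psi_{jk}\rangle\big|^p,\qquad 1\le k\le m.$$
By (9) and (11),
$$\frac1m\sum_{k=1}^m|\mu_k-1|^p\lesssim(\rho T^\sigma)^p\le c_1^p.$$
The ball is translation invariant. Translating the $f_\omega$ by multiples of $1/T$ therefore gives the same bound on every block of $m$ consecutive integers. For small $c_1$, at least half of each such block is good.

Now let $f$ be a translate of $h_M$, where $M\ge N_0$, and put $\ell_k=\Psi_k/(f*\varphi)$. This function is bounded, and $E_f\ell_k(Y)=0$. By independence,
$$E_f\Big[\big(\overline S_k-\langle f,\psi_{jk}\rangle\big)\sum_{i=1}^n\ell_k(Y_i)\Big]=\mu_k.\tag{12}$$
We apply Hölder's inequality to (12), as in Barankin's form of the Cramér–Rao bound [14].

(i) At least half of $\{1,\dots,mT\}$ is good, so the same is true of some block $\{k_0+1,\dots,k_0+T\}$. Take $f=h_M(\cdot-k_0/T)$. For $k$ in this block, Lemma 8 gives $E_f\ell_k^2(Y)\lesssim M/D(T/B)^2$. For a good $k$, (12) and the Cauchy–Schwarz inequality then give
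$$E_f\big|\overline S_k-\langle f,\psi_{jk}\rangle\big|^p\ge\Big(E_f\big|\overline S_k-\langle f,\psi_{jk}\rangle\big|^2\Big)^{p/2}\gtrsim\Big(\frac{D(T/B)^2}{nM}\Big)^{p/2}.$$
Summing at least $T/2$ such terms in (11) proves (i).

(ii) Keep $n$ and $T$ fixed, take $f=h_M$, and let $M\to\infty$ through multiples of $m$. At least half of the indices $1\le k\le MT$ are good, and all of them satisfy $E_f\ell_k^2(Y)\lesssim M$.

To bound the $p'$th moment of $\ell_k$, use $g_M\gtrsim1/M$ on $\{|y|\le2M\}$ and $|\ell_k|\lesssim T^{1/2}M$ elsewhere. We obtain
$$E_f|\ell_k(Y)|^{p'}\lesssim M^{p'-1}\|\Psi_0\|_{p'}^{p'}+(T^{1/2}M)^{p'-1}\int_{|y|>M}|\Psi_0(y)|\,dy.$$
The last term is $o(M^{p'-1})$. Also $(nM)^{p'/2}=o(M^{p'-1})$, because $p'>2$. For large $M$, Rosenthal's inequality and Lemma 8 therefore give, uniformly in $1\le k\le MT$,
$$\Big(E_f\Big|\sum_{i=1}^n\ell_k(Y_i)\Big|^{p'}\Big)^{1/p'}\lesssim\frac{n^{1/p'}M^{1/p}T^{1/p-1/2}}{D(T/B)}.$$
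The implied constant does not depend on $n$, $T$, or $M$. By (11), (12), and Hölder's inequality,
$$\rho^p\gtrsim T^{p/2-1}\cdot MT\cdot\frac{D(T/B)^p}{n^{p-1}MT^{1-p/2}}=\Big(\frac Tn\Big)^{p-1}D(T/B)^p.\qquad\square$$

**Theorem 11.** *Under (1) and (N), $R_n^L\gtrsim t_n(b\sigma+1,b)^{-\sigma}$.*

*Proof.* Put $t=t_n(b\sigma+1,b)$ and take $Bt\le T<2Bt$. Let $\rho$ be the maximal risk of a linear estimator. If $\rho>c_1T^{-\sigma}$, we are done. Otherwise Lemma 10, with $M=N_0$ when $p\ge2$, gives
$$\rho\gtrsim(T/n)^{1/b}D(T/B)\ge(t/n)^{1/b}D(t)=t^{-\sigma}.\qquad\square$$

**Remark 12.** Two pairs of bounds match for every noise satisfying (N). For $p\ge2$, we have $R_n^L\sim t_n(2\sigma+1,2)^{-\sigma}$. For $p\le2$ and $r>p$, we have $R_n\sim t_n(p'\sigma+1,2)^{-\sigma}$. When $D$ grows like a power of $t$, the latter is the tail zone rate of [8, 9].

## 4. Optimality of Linear Estimators

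We can now answer the question of Section 1.

**Theorem 13.** *Assume (1) and (N).*

(a) *If $r=p\ge2$ or $p=2\le r$, linear estimators are optimal.*

(b) *In all other cases with $p\ge2$, linear estimators are optimal if and only if (G1) holds.*

(c) *If $1<p<2$, linear estimators are optimal if and only if (G2) holds.*

*In all three cases, (G1) implies $R_n\sim t_n(1,2)^{-\sigma}$.*

*Proof.* The last assertion follows from Theorems 4(i), 5(i), and 9, together with Lemma 2(i).

(a) Here $\gamma_0=2\sigma+1$, so the bounds of Theorems 4(i) and 9 coincide.

(b) Under (G1), Theorem 4(i) and Lemma 2(i) give $R_n^L\lesssim t_n(1,2)^{-\sigma}\sim R_n$. Conversely, suppose that $R_n^L\lesssim R_n$. By Theorems 11 and 5(ii),
$$t_n(2\sigma+1,2)^{-\sigma}\lesssim R_n^L\lesssim R_n\lesssim t_n(2\sigma+1-2\delta,2)^{-\sigma}.$$
Lemma 2(i) yields (G1).

(c) Under (G2), Theorem 4(ii) and Lemma 2(ii) give $R_n^L\lesssim t_n(1,2)^{-\sigma}\sim R_n$. Conversely, suppose that $R_n^L\lesssim R_n$. By Theorems 11 and 5(i),
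$$t_n(p'\sigma+1,p')^{-\sigma}\lesssim R_n^L\lesssim R_n\lesssim t_n(p'\sigma+1,2)^{-\sigma}.$$
Since $p'>2$, Lemma 2(ii) yields (G2). □

Li and Liu also observed [1, Remark 4] that their linear estimator can be tuned without knowing the smoothness. For $p\ge2$ this property has the threshold (G1) as well, even in case (a).

**Theorem 14.** *Assume (N), fix $2\le p<\infty$, and consider balls satisfying (1). If (G1) holds, then for each $\bar\sigma>0$ a single sequence of linear estimators has risk $O(R_n)$ on every ball with $\sigma\le\bar\sigma$. Conversely, if a single sequence of linear estimators has risk $O(R_n)$ on two balls with different values of $\sigma$, then (G1) holds.*

*Proof.* Under (G1), use $f_n^L$ with the level of type $(2\bar\sigma+1,2)$. By (4) and (5), its risk is $O(T^{-\sigma})$ whenever $\sigma\le\bar\sigma$. By Lemma 2(i) and Theorem 13, $T^{-\sigma}\sim R_n$.

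Conversely, let the two balls have indices $\sigma_1<\sigma_2$, and put $\tau_i=t_n(2\sigma_i+1,2)$. By Theorem 4(i), the risk of the given estimator on the $i$th ball is $O(\tau_i^{-\sigma_i})$. Choose a dyadic $T\sim\tau_1$ small enough for Lemma 10 to apply on the first ball. Fix $M$ so large that all translates of $h_M$ lie in both balls. Lemma 10(i) gives
$$(T/n)^{1/2}D(T/B)\lesssim\tau_2^{-\sigma_2}=(\tau_2/n)^{1/2}D(\tau_2).$$
Either $T\le B\tau_2$, or $D(T/B)\ge D(\tau_2)$ and the display gives $T\lesssim\tau_2$. Thus $\tau_1\lesssim\tau_2$, and Lemma 2(i) yields (G1). □

**Remark 15.** The noises of [1] have $\ln D(t)\sim t^\alpha$ and satisfy (G2). Hence $R_n\sim R_n^L\sim(\ln n)^{-\sigma/\alpha}$. For $p>1$ and $r\le p$, this is the rate of [1], obtained without the moment condition and without the restriction $s\ge1/r$. For $r>p$ we have $\sigma<s$, so the rate over the whole ball is slower than the one proved in [1] under a support restriction.

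The first threshold is attained by a familiar distribution.

**Corollary 16.** *Assume (1), and let $\epsilon=e^{\tau Z}$, where $Z$ is standard normal and $\tau>0$. Then*
$$R_n\sim(\ln n)^{-\sigma/2}e^{-\sigma\tau\sqrt{\ln n}},\qquad R_n^L\sim(\ln n)^{-\sigma/2}e^{-\sigma\tau\sqrt{(2/b)\ln n}}.$$
*Thus linear estimators are optimal for every $p\ge2$, whereas for $1<p<2$,*
$$R_n^L=R_n^{\sqrt{2-2/p}+o(1)}.$$

*Proof.* The log-normal law is infinitely divisible [15], so $\widehat\varphi$ has no zeros. We estimate $\widehat\varphi$ by the classical saddle point argument (compare [16]). For $t>0$,
$$\widehat\varphi(t)=\frac1{\sqrt{2\pi}\,\tau}\int\exp\Big(-ite^y-\frac{y^2}{2\tau^2}\Big)dy.$$
Let $W=\xi+i\zeta$ with $0<\zeta<\pi/2$ and $\xi=\zeta\tan\zeta$. Then $We^W=i|W|e^\xi$, so there is exactly one such $W$ with $We^W=i\tau^2t$. Its real part increases with $t$, and $\xi=\ln t-\ln\ln t+O(1)$.

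On the strip $-\zeta\le\operatorname{Im}y\le0$ we have $\operatorname{Re}(-ite^y)\le0$. We may therefore move the contour to $y=x-W$, $x\in\mathbb R$, and obtain
$$\widehat\varphi(t)=\frac{e^{-(W^2+2W)/(2\tau^2)}}{\sqrt{2\pi}\,\tau}\int\exp\Big(-\frac{W(e^x-1-x)}{\tau^2}-\frac{x^2}{2\tau^2}\Big)dx.$$
Substitute $x=v/\sqrt\xi$. For $\xi\ge1$ we have $\xi(e^x-1-x)\gtrsim\min(v^2,|v|)$. By dominated convergence, the integral equals $(1+o(1))\sqrt{2\pi}\,\tau\xi^{-1/2}$. Hence, for large $t$,
$$|\widehat\varphi(t)|\sim\xi^{-1/2}e^{-(\xi^2+2\xi)/(2\tau^2)}.$$

The right side decreases in $t$, so $|\widehat\varphi(t)|\sim1/D(t)$. A Gaussian change of measure gives $\widehat\varphi'(t)=-ie^{\tau^2/2}\widehat\varphi(e^{\tau^2}t)$. Thus $\widehat\varphi'/\widehat\varphi$ is bounded and (N) holds. Moreover,
$$\tau\sqrt{2\ln D(t)}=\ln t-\ln\ln t+O(1).$$
This implies (G1) for a sufficiently large $A$. It also gives
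$$t_n(\gamma,\kappa)\sim\sqrt{\ln n}\;e^{\tau\sqrt{(2/\kappa)\ln n}}$$
for all $\gamma,\kappa>0$. The rate of $R_n$ now follows from Theorem 13, and that of $R_n^L$ from Theorems 4 (with $l=1$) and 11. □

Two further examples come from Pólya's criterion. Let $\Lambda$ be concave, increasing, and Lipschitz on $[0,\infty)$, with $\Lambda(0)=0$ and $e^{-\Lambda}$ integrable. Then $e^{-\Lambda}$ is convex, so $e^{-\Lambda(|t|)}$ is the Fourier transform of a density. This density satisfies (N) with $D=e^\Lambda$.

**Example 17.** Let $\Lambda(t)=\ln^\nu(e^\nu+t)-\nu^\nu$ with $\nu>1$. The noise density is infinitely differentiable. Condition (G1) holds exactly when $\nu\ge2$, and (G2) never holds. For $1<\nu<2$, in case (b) of Theorem 13, the loss of linear estimators is given by
$$\ln(R_n^L/R_n)\sim(\ln n)^{2/\nu-1}.$$
To see this, let $\gamma_1>\gamma_2>0$ and $x_i=\ln t_n(\gamma_i,2)$. Then $x_i\sim(\ln n)^{1/\nu}$ and
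$$(\gamma_1-\gamma_2)x_1=\gamma_2(x_2-x_1)+2\Lambda(e^{x_2})-2\Lambda(e^{x_1})\sim(x_2-x_1)x_1^{\nu-1}.$$
So $x_2-x_1\sim(\ln n)^{2/\nu-1}$. Apply this with $\gamma_1=2\sigma+1$, using Remark 12. Take $\gamma_2=2\sigma+1-2\delta$ in Theorem 5(ii), and $\gamma_2=\gamma_0$ in Theorem 9.

**Example 18.** An exponential upper bound on $|\widehat\varphi|$ does not by itself make linear estimators optimal. Put $y_k=2^{2^k}$ and
$$\Lambda(t)=\sum_{k\ge0}y_k^{-1/2}\min(t,y_k).$$
On $[y_k,y_{k+1}]$ we have $\Lambda(t)\sim y_k^{1/2}+t/y_k$. Hence, for large $|t|$,
$$e^{-C|t|^{1/2}}\le\widehat\varphi(t)\le e^{-c|t|^{1/3}}.$$
However, $\Lambda(Ay_k)-\Lambda(y_k)\lesssim A$ for every $A>1$, so (G1) and (G2) both fail. Consequently $R_n^L/R_n$ is unbounded in cases (b) and (c) of Theorem 13.

## 5. Concluding Remarks

The two thresholds have different causes. For $p\ge2$, nonlinearity can save only a power of $t$ in the equation $t^\gamma D(t)^2=n$. Condition (G1) says that such a saving changes the solution by a bounded factor. For $p<2$, a linear estimator is limited by an equation containing $D(t)^{p'}$, whereas a nonlinear one needs only $D(t)^2$. Absorbing this larger saving requires (G2).

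The second threshold depends on the presence of widely spread densities in the ball. Suppose that $r\le p<2$ and that we add the restriction $\|x^2f\|_\infty\le A_0$, as in [1]. For large $A_0$ the densities of Lemma 7 remain admissible, so Theorem 9 still holds. Truncate $f_n^L$ to $|k|\le K=\lceil T^{\sigma+3}\rceil$. By inequality (19) of [1], the omitted part has $L^p$ norm $O(T^{-\sigma})$. By Lemma 3 and Hölder's inequality, the stochastic error is $O(K(T/n)^{1/2}D(9T))$. The level of type $(4\sigma+7,2)$ then shows that (G1) already makes linear estimators optimal on this smaller class. We have not proved a converse for that class.

Finally, our results do not cover the endpoints $p=1$ and $p=\infty$, or noises that violate (N), such as those whose Fourier transforms have zeros.
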